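# The worst-case sup-norm rate of regression for a given approximation order

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a class of bounded real functions can be approximated uniformly to accuracy $m^{-\alpha}$ by model spaces of dimension less than $m$, where $\alpha>\frac12$. We determine how well its members can be estimated in sup-norm, in the worst case over all such classes and domains. The data are $n$ function values with standard Gaussian noise, at points chosen in advance. The rate is $n^{-\gamma(\alpha)}$ with

$$
\gamma(\alpha)=\frac{\alpha(2\alpha-1)}{4\alpha^2+2\alpha-1}\quad(\alpha\le1),\qquad
\frac{2\alpha-1}{4\alpha+1}\quad(1\le\alpha\le2),\qquad
\frac{\alpha}{2\alpha+2}\quad(\alpha\ge2).
$$

Our bounds match up to constants for $\alpha\le1$ and $\alpha>2$, and up to a factor of at most $(\ln n)^2$ in between. The lower bounds hold for all estimators and come from explicit classes built with polynomials over finite fields. The upper bounds are attained by a linear estimator.

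Least squares on the prescribed model spaces has the worst-case exponent $\frac{2\alpha-1}{4\alpha+2}$, which is smaller for every $\alpha>\frac12$.

## Introduction

Benning (2026) develops a framework that turns bounds on the best approximation error into guarantees for regression. In the remark "Sample complexity" (Section 4.1.2), he applies it to a best approximation error of order $m^{-\alpha}$. The leverage function bound amplifies this error to $m^{1/2-\alpha}$. For light-tailed noise the stochastic error is $\sqrt{m/n}$ up to logarithms, provided that the model spaces admit interpolation with logarithmic Lebesgue constants. Balancing the two terms gives the exponent $\frac{2\alpha-1}{4\alpha}$. He observes that the resulting rates can be improved for particular model spaces.

This raises the question of which rate the approximation order guarantees on its own. We answer it for the unweighted sup-norm.

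**Our contributions.** We determine the worst-case exponent $\gamma(\alpha)$ for all $\alpha>\frac12$ (Thm. 1.3). It has transitions at $\alpha=1$ and $\alpha=2$, and it always satisfies

$$
\frac{2\alpha-1}{4\alpha+2}<\gamma(\alpha)<\frac{2\alpha-1}{4\alpha}.
$$

So no estimator reaches Benning's exponent from the approximation order alone. The exponent on the left is the best that regression operators onto the prescribed model spaces can guarantee (Thm. 1.5). The proofs rest on two results:

- a family of classes that are well approximable but hard to estimate (Sec. 2);
- a leverage bound within cells for $\alpha>1$ (Thm. 3.4). After the domain is cut into $e^{2H}$ cells, the amplification factor $\sqrt m$ can be replaced by $\frac mH\ln\frac{em}{H}$.

**Related work.** Without noise, Krieg, Pozharska, Ullrich and Ullrich (2024) show that $2m$ samples lose at most a factor of order $\sqrt m$ against the best approximation error, and that this factor is sharp. Krieg and Ullrich (2026) survey this theory.

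With noise, Lattimore, Szepesvári and Weisz (2020) and Maran and Szepesvári (2026) bound the uniform error of least squares for a single model space. On arbitrary domains such bounds give the exponent $\frac{2\alpha-1}{4\alpha+2}$. Du et al. (2020) show that the amplification by $\sqrt m$ cannot in general be avoided with polynomially many samples.

Two classical examples limit the exponent from above. Besov classes with integrability one give $\frac{2\alpha-1}{4\alpha}$, by the widths of Kashin (1977) and the classical sup-norm rates (see Nemirovski, 2000). Linear functions in high dimension give $\frac{\alpha}{2\alpha+2}$. We know of no earlier result that narrows the gap between least squares and these examples. Our upper bound improves on least squares for every $\alpha>\frac12$, and our lower bound improves on both examples for every $\alpha\in(\frac12,2)$.

| $\alpha$ | $3/4$ | $1$ | $3/2$ | $2$ | $3$ |
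|---|---|---|---|---|---|
| least squares | $1/10$ | $1/6$ | $1/4$ | $3/10$ | $5/14$ |
| $\gamma(\alpha)$ | $3/22$ | $1/5$ | $2/7$ | $1/3$ | $3/8$ |
| limit from classical examples | $1/6$ | $1/4$ | $3/10$ | $1/3$ | $3/8$ |

Several ingredients are borrowed. Malykhin and Ryutin (2025) use affine lines over finite fields to approximate balls in mixed norms. Lemma 2.2 is a variant of their idea, combined with hashing as in Charikar, Chen and Farach-Colton (2002) and polynomials as in DeVore (2007). The upper bound uses the regular ellipsoids of Pisier (1989), a regularized form of the design of Kiefer and Wolfowitz (1960), and linear estimation of functionals as in Donoho (1994). Regularized designs also appear in Camilleri, Katz-Samuels and Jamieson (2021).

**Reader's guide.** Section 1 states the main results and Section 2 constructs the hard classes. Sections 3 and 4 treat the approximation error and the stochastic error of our estimator. Appendix A states the results that we quote, and Appendix B contains the proofs.

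## 1 Regression

Let $\mathbb X$ be a nonempty set and $\ell^\infty(\mathbb X)$ the space of bounded real functions on it. For a subspace $\Phi$, write $\mathcal E_\Phi[f]=\inf_{\varphi\in\Phi}\|f-\varphi\|_\infty$. We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for Euclidean norms, and $\|\cdot\|_\mu$ for the $L^2(\mu)$-norm. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

**Definition 1.1 (Approximation order).** A class $\mathcal F\subseteq\ell^\infty(\mathbb X)$ has *approximation order* $\alpha$ if there are model spaces $\Phi_m\subseteq\ell^\infty(\mathbb X)$, $m\ge1$, with

$$
\dim\Phi_m<m\qquad\text{and}\qquad \mathcal E_{\Phi_m}[f]\le m^{-\alpha}\quad\text{for all }f\in\mathcal F.
$$

In particular $\Phi_1=\{0\}$, so $\|f\|_\infty\le1$ on $\mathcal F$.

**Definition 1.2 (Risk).** We choose a design $X=(x_1,\dots,x_n)\in\mathbb X^n$, with repetitions allowed, and observe $y_i=f(x_i)+\xi_i$. The $\xi_i$ are independent standard Gaussian variables. Define

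$$
R_n(\mathcal F)=\inf_{X,\hat f}\ \sup_{f\in\mathcal F}\mathsf E\|\hat f-f\|_\infty,
\qquad
R_n(\alpha)=\sup_{\mathbb X,\mathcal F}R_n(\mathcal F).
$$

The infimum includes all estimators. The last supremum is over all classes of approximation order $\alpha$.

**Theorem 1.3 (Worst-case rate).** *For $\alpha>\frac12$ and $n\ge2$,*

$$
c\,n^{-\gamma(\alpha)}\le R_n(\alpha)\le C\,n^{-\gamma(\alpha)}(\ln n)^{\kappa},
$$

*where $\gamma(\alpha)$ and $\kappa$ are as follows.*

| range | $\gamma(\alpha)$ | $\kappa$ |
|---|---|---|
| $\frac12<\alpha\le1$ | $\frac{\alpha(2\alpha-1)}{4\alpha^2+2\alpha-1}$ | $0$ |
| $1<\alpha<2$ | $\frac{2\alpha-1}{4\alpha+1}$ | $1$ |
| $\alpha=2$ | $\frac13$ | $2$ |
| $\alpha>2$ | $\frac{\alpha}{2\alpha+2}$ | $0$ |

*The lower bound holds on a finite domain, and also for random designs that are independent of the noise. The upper bound is attained by an estimator that is linear in $y$. This estimator and its design depend only on $n$, $\alpha$ and the spaces $\Phi_m$.*

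**Remark 1.4 (Scope).** The upper bound only uses $\mathsf E\exp(h^{\mathsf T}\xi)\le\exp(|h|^2/2)$ for all $h\in\mathbb R^n$. It therefore covers Benning's correlated noise model with 1-sub-Gaussian innovations and $\Sigma\preceq I$.

Since $\gamma(\alpha)\to0$ as $\alpha\downarrow\frac12$, an approximation order $\alpha\le\frac12$ guarantees no polynomial rate.

We do not treat designs that depend on earlier observations, and we make no claim of computational efficiency.

Following Benning, a *regression operator* onto $\Phi$ is a linear map $\mathsf L_X:\mathbb R^n\to\Phi$ with $\mathsf L_X(\varphi(x_1),\dots,\varphi(x_n))=\varphi$ for all $\varphi\in\Phi$. This includes ordinary, weighted and generalized least squares with an invertible Gram matrix.

**Theorem 1.5 (Worst-case rate of regression operators).** *Let $\alpha>\frac12$, $n\ge4$ and $\gamma_0=\frac{2\alpha-1}{4\alpha+2}$.*

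1. *For all $\mathcal F$ and $(\Phi_m)$ as in Definition 1.1, ordinary least squares on a suitable $\Phi_m$ and a suitable design has risk at most $Cn^{-\gamma_0}$ on $\mathcal F$.*
2. *There are $\mathcal F$ and $(\Phi_m)$ as in Definition 1.1 such that every regression operator onto any $\Phi_m$, with any $n$ points, satisfies $\sup_{f\in\mathcal F}\mathsf E\|\mathsf L_X(y)-f\|_\infty\ge cn^{-\gamma_0}$.*

The model spaces in part 2 are chosen adversarially. The estimator of Theorem 1.3 achieves its faster rate even when it is built from these spaces.

## 2 Lower bounds

The hard classes hide $H$ signs in one of $N$ blocks.

**Definition 2.1 (Block classes).** Let $N\ge1$, let $H\ge1$ be a power of two, and let $\varepsilon>0$. On the domain $[N]\times\{\pm1\}^H$, the class $\mathcal F(N,H,\varepsilon)$ consists of the functions

$$
f_{a,\theta}(b,z)=\varepsilon\,\mathbf 1_{\{a=b\}}\,\frac1H\sum_{i=1}^H\theta_iz_i,
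\qquad a\in[N],\ \theta\in\{\pm1\}^H.
$$

These functions span a space of dimension $NH$. Much smaller spaces approximate them well, because different blocks can share basis functions.

**Lemma 2.2 (Approximation by hashing).** *Let $B\ge2$ be a power of two and $q=\max\{B,H\}$. Let $r\ge1$ be an integer with $q^r\ge N$. Then there is a space $\Phi$ with $\dim\Phi\le qB$ and*

$$
\mathcal E_\Phi[f]\le\frac{r\varepsilon}{B}\qquad\text{for all }f\in\mathcal F(N,H,\varepsilon).
$$

For bounded $r$, the error in dimension $m$ is thus of order at most $\varepsilon\max\{H/m,m^{-1/2}\}$. The fast decay $H/m$ up to dimension $H^2$ drives the new lower bounds.

**Lemma 2.3 (Admissible parameters).** *For each $\alpha>\frac12$ there is $c_\alpha\in(0,\frac12]$ such that $\mathcal F(N,H,\varepsilon)$ has approximation order $\alpha$ in each of the following cases.*

| case | assumption | $N$ | $\varepsilon$ |
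|---|---|---|---|
| (a) | $\alpha\le1$, $H\ge2$ | $\lceil H^{1/(2\alpha-1)}\rceil$ | $c_\alpha H^{-\alpha}$ |
| (b) | $\alpha\ge1$, $H\ge2$ | $H$ | $c_\alpha H^{1-2\alpha}$ |
| (c) | none | $1$ | $c_\alpha H^{-\alpha}$ |
| (d) | $H=1$ | arbitrary | $c_\alpha N^{1/2-\alpha}$ |

Case (c) is the standard example of linear functions. Case (d) is only needed for Theorem 1.5.

**Lemma 2.4 (Risk on block classes).** *If $n\le NH^2/(4\varepsilon^2)$, then every estimator has worst-case risk at least $\varepsilon/4$ on $\mathcal F(N,H,\varepsilon)$. This holds for every design that is independent of the noise.*

**Remark 2.5 (One class for all sample sizes).** The hard class depends on $n$, but this can be avoided at a logarithmic cost. Let $\mathcal F_i$ be the class with $H=2^i$ from the relevant case (a), (b) or (c), and let $\omega_i=1/(2i^2)$. Place the classes $\omega_i^\alpha\mathcal F_i$ on disjoint domains, extend by zero, and take their union.

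Using the model space with index $\lceil\omega_im\rceil$ on the $i$-th domain gives total dimension less than $m$ and error at most $m^{-\alpha}$. So the union has approximation order $\alpha$. Lemma 2.4, with $H$ chosen as in Appendix B.8, shows that its risk is at least $cn^{-\gamma(\alpha)}(\ln n)^{-2\alpha}$ for all $n\ge2$.

## 3 Bounds on the approximation error

Fix a class of approximation order $\alpha>\frac12$ and a sample size $n\ge32$. We first replace the class by a finite-dimensional convex set. Let $L$ be the integer with $n/16<2^L\le n/8$. For $1\le l\le L$ put

$$
\Psi_l=\Phi_{2^l}+\Phi_{2^{l-1}},\qquad a_l=(1+2^\alpha)2^{-l\alpha},
$$

and define

$$
K=\Big\{\sum_{l=1}^Lg_l:\ g_l\in\Psi_l,\ \|g_l\|_\infty\le a_l\Big\}.
$$

The set $K$ is compact, convex and symmetric. Telescoping the best approximations from the spaces $\Phi_{2^l}$ shows that each $f\in\mathcal F$ has some $g_f\in K$ with

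$$
\|f-g_f\|_\infty\le2^{-L\alpha}\le4/\sqrt n. \tag{1}
$$

Let $V_s=\sum_{l\le s}\Psi_l=\sum_{l\le s}\Phi_{2^l}$. Both $\Psi_s$ and $V_s$ have dimension at most $2^{s+1}$. In particular $V=V_L$ has dimension at most $n/4$.

For real $j\ge1$ put $s=\min\{\lceil\log_2j\rceil,L\}$. Then $\dim V_s\le4j$, and every $g\in K$ can be written as

$$
g=\varphi+\sum_{l>s}g_l,\qquad\varphi\in V_s,\qquad\Big\|\sum_{l>s}g_l\Big\|_\infty\le Cj^{-\alpha}. \tag{2}
$$

The basic tool is a design for a model space with additional features of small Euclidean norm.

**Lemma 3.1 (Regularized design).** *Let $T$ be a finite set and let $\Phi\subseteq\mathbb R^T$ have dimension at most $d$, where $d\ge1$. Let $v:T\to\mathbb R^D$ satisfy $|v(t)|\le1$, where $D=0$ is allowed. Then there are a probability measure $\rho$ on $T$ and vectors $\zeta(t)\in\mathbb R^D$ with $|\zeta(t)|\le\sqrt2$ such that*

$$
|g(t)-\langle z,\zeta(t)\rangle|\le\sqrt{2d}\,\|g\|_\rho
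$$

*for all $t\in T$ and all $g=\varphi+\langle z,v(\cdot)\rangle$ with $\varphi\in\Phi$ and $z\in\mathbb R^D$.*

The case $D=0$ gives the familiar amplification by the square root of the dimension.

**Lemma 3.2 (Leverage bound).** *For every finite nonempty $T\subseteq\mathbb X$ and every $j\ge1$, there is a probability measure $\mu$ on $T$ with*

$$
|g(x)|\le C\big(\sqrt j\,\|g\|_\mu+j^{1/2-\alpha}\big)\qquad\text{for all }g\in K,\ x\in T.
$$

The next lemma reduces the domain to a finite set. It is a dual form of the usual bound on entropy by widths (cf. Carl, 1981).

**Lemma 3.3 (Finite partition).** *For every $H\ge1$ there is a map $\pi:\mathbb X\to\mathbb X$ with at most $e^{CH}$ values such that*

$$
|g(x)-g(\pi x)|\le CH^{-\alpha}\qquad\text{for all }g\in K,\ x\in\mathbb X.
$$

These two bounds suffice for $\alpha\le1$. For $\alpha>1$ we need bounds that lie between them.

**Theorem 3.4 (Leverage bound within cells).** *Let $\alpha>1$, let $T\subseteq\mathbb X$ be finite and nonempty, and let $1\le H\le j$. There are a probability measure $\mu$ on $T$ and a map $\pi:T\to T$ with at most $e^{2H}$ values such that*

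$$
|g(x)-g(\pi x)|\le C\Big(\sqrt j\,\|g\|_\mu+j^{-\alpha}\,\frac jH\ln\frac{ej}{H}\Big)
\qquad\text{for all }g\in K,\ x\in T.
$$

Up to the logarithm, the last term improves on Lemma 3.2 once $H$ exceeds $\sqrt j$. This is the same threshold as in Lemma 2.2.

## 4 Bounds on the stochastic error

For a design $X$, write $\langle h,y\rangle_n=\frac1n\sum_ih_iy_i$ and let $\|\cdot\|_n$ be the associated norm. We apply both to functions through their values at $X$.

**Lemma 4.1 (Simultaneous estimation of functionals).** *Let $\Lambda$ be a finite nonempty set of linear functionals on $V$. Suppose that*

$$
|\lambda(g)|\le\Gamma\|g\|_n+b\qquad\text{for all }\lambda\in\Lambda,\ g\in K.
$$

*Then there are estimators $\hat\lambda$, linear in $y$, such that for every $f\in\mathcal F$,*

$$
\mathsf E\max_{\lambda\in\Lambda}|\hat\lambda-\lambda(g_f)|\le b+\frac{\Gamma}{\sqrt n}\Big(4+\sqrt{2\ln(2\,\#\Lambda)}\Big).
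$$

Our estimator connects each $x$ to a small set of points through a chain of successively coarser partitions. It estimates the value at the end of the chain and the increment along each link separately.

Coarse links are few, so the union bound over them is cheap and we can afford a large model dimension. Fine links are numerous, but Theorem 3.4 allows a smaller model dimension for them. The coarsest level dominates the error when $\alpha<2$, and the finest when $\alpha>2$. This explains the transition at $\alpha=2$.

## Appendix A. Results from the literature

**Theorem A.1 (Discretization).** *Let $W\subseteq\ell^\infty(\mathbb X)$ have dimension $d\ge1$.*

1. *For every finitely supported probability measure $\mu$ there are $2d$ points with $\|g\|_\mu\le57\big(\frac1{2d}\sum_ig(x_i)^2\big)^{1/2}$ for all $g\in W$.*
2. *There are $2d$ points with $\|g\|_\infty\le58\sqrt d\,\big(\frac1{2d}\sum_ig(x_i)^2\big)^{1/2}$ for all $g\in W$.*

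Part 1 is due to Bartel, Schäfer and Ullrich (2023), in the form of Lemma 11 of Krieg et al. (2024). Part 2 is Theorem 12 of the latter paper.

If $n\ge2d$, we can repeat the points cyclically so that each occurs at least $n/(4d)$ times. Both statements then hold with $\|g\|_n$ on the right, at the cost of a factor $\sqrt2$.

**Theorem A.2 (Regular ellipsoids; Pisier, 1989, Ch. 7).** *There is an absolute constant $c_0\ge1$ with the following property. Let $Q$ be a symmetric convex body in $\mathbb R^d$ and let $p\in[1,2)$. Then there is a centered ellipsoid $U_0$ such that, for all $t\ge1$, both covering numbers $N(Q,tU_0)$ and $N(U_0,tQ)$ are at most*

$$
\exp\big(c_0(2-p)^{-p/2}\,d\,t^{-p}\big).
$$

Here $N(Q,U)$ is the least number of translates of $U$ that cover $Q$.

**Corollary A.3.** *Let $Q$ be the unit ball of a normed space of dimension at most $d$, and let $0<H\le d$. There is a centered ellipsoid $U$ with*

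$$
N(Q,U)\le e^H,\qquad N(U,\beta Q)\le e^H,\qquad\beta=ec_0^2\,\frac dH\ln\frac{ed}{H}.
$$

*Proof.* Put $u=\ln(ed/H)\ge1$ and $p=2/(1+1/u)$. Then $p\in[1,2)$ and $2-p=p/u\ge1/u$. For $t=(2-p)^{-1/2}(c_0d/H)^{1/p}\ge1$, both covering numbers in Theorem A.2 are at most $e^H$. Take $U=tU_0$, and note that $t^2\le uc_0^2(d/H)^{1+1/u}\le\beta$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 2.2: Approximation by hashing

**Step 1: The model space.** There are $q^r\ge N$ polynomials over the field $\mathbb F_q$ with degree at most $r$ and zero constant term. Assign distinct such polynomials $p_a$ to the blocks $a\in[N]$.

Choose an additive surjection $h$ from $\mathbb F_q$ onto $G=\mathbb F_2^{\log_2B}$. Its kernel has $q/B$ elements. Also choose a map $\iota:\mathbb F_q\to[H]$ whose fibers all have $q/H$ elements. Let $\Phi$ be the span of the $qB$ functions

$$
\phi_{t,s}(b,z)=\mathbf 1_{\{h(p_b(t))=s\}}\,z_{\iota(t)},\qquad t\in\mathbb F_q,\ s\in G.
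$$

**Step 2: The approximation.** Put

$$
\varphi=\frac\varepsilon q\sum_{t\in\mathbb F_q}\theta_{\iota(t)}\,\phi_{t,h(p_a(t))}.
$$

On block $a$ all indicators equal one, so $\varphi=f_{a,\theta}$ there.

On a block $b\ne a$ we have $f_{a,\theta}=0$, and only those $t$ with $(p_a-p_b)(t)\in\ker h$ contribute to $\varphi$. The polynomial $p_a-p_b$ is nonconstant, so it takes each value at most $r$ times. Hence at most $rq/B$ terms contribute, and $|\varphi|\le r\varepsilon/B$. ∎

### B.2 Proof of Lemma 2.3: Admissible parameters

For $m>NH$, let $\Phi_m$ be the span of the class. For the remaining $m\le4H$, take $\Phi_m=\{0\}$. This is admissible for small $c_\alpha$, because $\varepsilon\le c_\alpha H^{-\alpha}$ in all four cases. Case (c) is now complete.

Let $4H<m\le NH$. Choose the largest power of two $B$ with $B\max\{B,H\}<m$. Then $B\ge2$, and maximality gives $4B\max\{B,H\}\ge m$. Therefore

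$$
1/B\le4\max\{H/m,\ m^{-1/2}\}.
$$

We take $\Phi_m$ from Lemma 2.2 and must show that $m^\alpha r\varepsilon/B\le1$.

**Cases (a) and (b).** The choice $r=\lceil1/(2\alpha-1)\rceil$ satisfies $q^r\ge H^r\ge N$. We have

$$
m^\alpha r\varepsilon/B\le4r\varepsilon\max\{Hm^{\alpha-1},\ m^{\alpha-1/2}\}.
$$

In case (a), $Hm^{\alpha-1}\le H^\alpha$ and $m^{\alpha-1/2}\le(NH)^{\alpha-1/2}\le2H^\alpha$. In case (b), $m\le H^2$, so both terms are at most $H^{2\alpha-1}$. In both cases the right side is at most $8rc_\alpha$.

**Case (d).** Here $q=B\ge\max\{2,\sqrt m/2\}$, so $q^4\ge m$. Since $\ln m\ge1$, we may take

$$
r=\Big\lceil\frac{\ln N}{\ln q}\Big\rceil\le1+\frac{4\ln N}{\ln m}\le5+4\ln\frac Nm.
$$

Then

$$
m^\alpha r\varepsilon/B\le2c_\alpha\Big(5+4\ln\frac Nm\Big)\Big(\frac mN\Big)^{\alpha-1/2}\le Cc_\alpha.
$$

A sufficiently small $c_\alpha$ finishes all cases. ∎

### B.3 Proof of Lemma 2.4: Risk on block classes

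This is Assouad's argument. Let $n_a$ count the design points in block $a$, and fix $a$ with $\mathsf En_a\le n/N$. Given an estimator $\hat f$, let $\hat\theta$ minimize $\|\hat f-f_{a,\theta}\|_\infty$ over $\theta$.

Write $\Delta$ for the Hamming distance. Since $\|f_{a,\theta}-f_{a,\theta'}\|_\infty=2\varepsilon\Delta(\theta,\theta')/H$, the triangle inequality gives

$$
\|\hat f-f_{a,\theta}\|_\infty\ge\varepsilon\Delta(\hat\theta,\theta)/H.
$$

Flipping one sign of $\theta$ changes the function by $2\varepsilon/H$ in absolute value on block $a$, and not at all elsewhere. The Kullback–Leibler divergence between the two laws of $(X,y)$ is thus

$$
\frac12\,\mathsf En_a\Big(\frac{2\varepsilon}{H}\Big)^2\le\frac{2n\varepsilon^2}{NH^2}\le\frac12.
$$

By Pinsker's inequality their total variation distance is at most $\frac12$. For uniformly random $\theta$, each sign is therefore misestimated with probability at least $\frac14$. The average risk is at least $\varepsilon/4$. ∎

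### B.4 Proof of Lemma 3.1: Regularized design

**Step 1: The design.** Let $\phi(t)\in\mathbb R^{d_0}$ be the vector of values of a basis of $\Phi$, so $d_0\le d$. Put $w(t)=(\phi(t),v(t))$, and let $J$ be the orthogonal projection onto the last $D$ coordinates. For a probability measure $\rho$ on $T$, define

$$
M_\rho=\int ww^{\mathsf T}d\rho,\qquad S_\rho=M_\rho+J/d.
$$

The matrix $S_\rho$ is positive definite when $\rho$ is uniform. Choose $\rho$ to maximize $\det S_\rho$, and drop the subscript. Differentiating $\ln\det S$ in the direction $\delta_t-\rho$ gives

$$
w(t)^{\mathsf T}S^{-1}w(t)\le\operatorname{tr}(S^{-1}M)\qquad\text{for all }t\in T.
$$

**Step 2: The trace.** Choose an $S$-orthonormal basis $(e_i)$ whose first $D$ vectors span the range of $J$. Then $\operatorname{tr}(S^{-1}M)=\sum_ie_i^{\mathsf T}Me_i$.

Each of the last $d_0$ terms is at most one, because $M\preceq S$. The first $D$ terms sum to $\operatorname{tr}(S_{22}^{-1}M_{22})$, where the subscript denotes the lower right $D\times D$ block. Since $S_{22}\succeq I/d$, this sum is at most $d\int|v|^2d\rho\le d$. Hence $\operatorname{tr}(S^{-1}M)\le2d$.

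**Step 3: The estimate.** Fix $t$. Put $u=S^{-1}w(t)$ and $\zeta(t)=Ju/d$, viewed as a vector in $\mathbb R^D$. By Steps 1 and 2,

$$
u^{\mathsf T}Mu+d\,|\zeta(t)|^2=u^{\mathsf T}Su\le2d.
$$

In particular $|\zeta(t)|\le\sqrt2$. Write $g=k^{\mathsf T}w$, where the last $D$ entries of $k$ form $z$. Then

$$
g(t)=k^{\mathsf T}Su=k^{\mathsf T}Mu+\langle z,\zeta(t)\rangle.
$$

As $k^{\mathsf T}Mk=\|g\|_\rho^2$, the Cauchy–Schwarz inequality gives $|k^{\mathsf T}Mu|\le\sqrt{2d}\,\|g\|_\rho$. ∎

### B.5 Proofs of Lemmas 3.2 and 3.3: Leverage bound and finite partition

**Lemma 3.2.** Apply Lemma 3.1 with $D=0$ and $d=4j$ to the restriction of $V_s$ to $T$, and call the resulting measure $\mu$. For the decomposition (2) and $x\in T$,

$$
|\varphi(x)|\le\sqrt{8j}\,\|\varphi\|_\mu\le\sqrt{8j}\,\big(\|g\|_\mu+Cj^{-\alpha}\big).
$$

Adding the remainder in (2) proves the claim. ∎

**Lemma 3.3.** For each $l\le L$ with $2^l\le H$, put $\tau_l=(2^l/H)^{\alpha+1}$. By the standard volume bound, the unit ball of the dual space $\Psi_l^*$ is covered by at most $(3/\tau_l)^{2^{l+1}}$ balls of radius $\tau_l$.

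Assign to each $x$ and each such $l$ a ball that contains the evaluation functional at $x$. These assignments partition $\mathbb X$. The logarithm of the number of cells is at most

$$
\sum_{2^l\le H}2^{l+1}\Big(\ln3+(\alpha+1)\ln\frac{H}{2^l}\Big)\le CH.
$$

Let $\pi$ map each cell to one of its points. For $g\in K$,

$$
|g(x)-g(\pi x)|\le\sum_{2^l\le H}2a_l\tau_l+\sum_{2^l>H}2a_l\le CH^{-\alpha}. \qquad ∎
$$

### B.6 Proof of Theorem 3.4: Leverage bound within cells

Let $s$ be as in (2). Below, $l=s+t$ ranges over $s<l\le L$. If this range is empty, the argument applies with $D=0$ and empty sums. Otherwise $j\le2^s<2j$.

**Step 1: Euclidean structures.** Put $\omega_l=1/(2t^2)$, so that $\sum_l\omega_l\le1$. Let $Q_l$ be the unit ball of the dual of $(\Psi_l,\|\cdot\|_\infty)$. Apply Corollary A.3 with dimension bound $2^{l+1}$ and with $\omega_lH$ in place of $H$. This gives ellipsoids $U_l$ with

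$$
N(Q_l,U_l)\le e^{\omega_lH},\qquad N(U_l,\beta_lQ_l)\le e^{\omega_lH}. \tag{3}
$$

Since $2^{l+1}\le2^{t+2}j$, we have

$$
\beta_l\le Ct^32^t\,\frac jH\ln\frac{ej}{H}. \tag{4}
$$

Equip $\Psi_l^*$ with the Euclidean norm whose unit ball is $U_l$. Identify the orthogonal sum of these spaces with $\mathbb R^D$.

**Step 2: A first partition.** Let $\delta_x^l\in Q_l$ denote evaluation at $x$. Use the first covering in (3) to assign to each $\delta_x^l$ a translate of $U_l$ that contains it. This partitions $T$ into at most $e^H$ cells.

Let $\pi'$ map each cell to one of its points. Then $|\delta_x^l-\delta_{\pi'x}^l|\le2$, so the vector

$$
v(x)=\Big(\tfrac12\sqrt{\omega_l}\,(\delta_x^l-\delta_{\pi'x}^l)\Big)_l\in\mathbb R^D
$$

satisfies $|v(x)|\le1$.

Given $g\in K$, fix a decomposition (2) and define $z_g\in\mathbb R^D$ by

$$
\langle z_g,\zeta\rangle=\sum_l2\omega_l^{-1/2}\zeta_l(g_l)\qquad\text{for all }\zeta=(\zeta_l)_l\in\mathbb R^D.
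$$

The function $\tilde g=g-g\circ\pi'$ on $T$ then has the form

$$
\tilde g=(\varphi-\varphi\circ\pi')+\langle z_g,v(\cdot)\rangle.
$$

**Step 3: The design.** Apply Lemma 3.1 with $d=4j$ to the space $\{\varphi-\varphi\circ\pi':\varphi\in V_s\}$ and the features $v$. We obtain $\rho$ and $\zeta$, which do not depend on $g$.

Let $\mu$ be the average of $\rho$ and its image under $\pi'$. Then $\|\tilde g\|_\rho\le2\|g\|_\mu$. Hence, for all $x\in T$,

$$
|\tilde g(x)-\langle z_g,\zeta(x)\rangle|\le2\sqrt{8j}\,\|g\|_\mu. \tag{5}
$$

**Step 4: A second partition.** Each component $\zeta_l(x)$ lies in $\sqrt2\,U_l$. Use the second covering in (3) to assign to it a translate of $\sqrt2\beta_lQ_l$ that contains it. Refining the first partition by these assignments gives at most $e^{2H}$ cells. Let $\pi$ map each refined cell to one of its points.

We have $\zeta_l(x)-\zeta_l(\pi x)\in2\sqrt2\beta_lQ_l$ and $\|g_l\|_\infty\le a_l\le C(2^tj)^{-\alpha}$. With (4), this gives

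$$
|\langle z_g,\zeta(x)-\zeta(\pi x)\rangle|
\le\sum_l4\sqrt2\,\omega_l^{-1/2}\beta_la_l
\le Cj^{-\alpha}\frac jH\ln\frac{ej}{H}\sum_{t\ge1}t^42^{t(1-\alpha)}. \tag{6}
$$

The series converges because $\alpha>1$.

Finally $\pi'\pi x=\pi'x$, so $g(x)-g(\pi x)=\tilde g(x)-\tilde g(\pi x)$. Apply (5) at $x$ and at $\pi x$, and add (6). ∎

### B.7 Proof of Lemma 4.1: Simultaneous estimation of functionals

For each $\lambda$, the minimax theorem for bilinear functions on compact convex sets gives

$$
\min_{\|h\|_n\le\Gamma}\ \max_{g\in K}\big(\lambda(g)-\langle h,g\rangle_n\big)
=\max_{g\in K}\big(\lambda(g)-\Gamma\|g\|_n\big)\le b.
$$

Let $h_\lambda$ be a minimizer. By symmetry of $K$, we have $|\lambda(g)-\langle h_\lambda,g\rangle_n|\le b$ on $K$. Put $\hat\lambda=\langle h_\lambda,y\rangle_n$. By (1),

$$
|\hat\lambda-\lambda(g_f)|\le b+\frac{4\Gamma}{\sqrt n}+|\langle h_\lambda,\xi\rangle_n|.
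$$

Each $\langle h_\lambda,\xi\rangle_n$ is sub-Gaussian with variance proxy $\Gamma^2/n$. The expected maximum of their absolute values is therefore at most $\Gamma\sqrt{2\ln(2\,\#\Lambda)/n}$. ∎

### B.8 Proof of Theorem 1.3: Worst-case rate

**Step 1: The lower bound.** Use case (a) of Lemma 2.3 for $\alpha\le1$, case (b) for $1<\alpha\le2$, and case (c) for $\alpha>2$. Since $c_\alpha\le\frac12$, we have $NH^2/(4\varepsilon^2)\ge H^\nu$, where respectively

$$
\nu=2+2\alpha+\frac1{2\alpha-1},\qquad\nu=4\alpha+1,\qquad\nu=2\alpha+2.
$$

In each case $\varepsilon=c_\alpha H^{-\nu\gamma(\alpha)}$. Let $H\ge2$ be the least power of two with $H^\nu\ge n$, so that $H\le2n^{1/\nu}$. Lemma 2.4 gives a risk of at least $\varepsilon/4\ge cn^{-\gamma(\alpha)}$.

For the upper bound we may assume $n\ge32$, since the zero estimator has risk at most one.

**Step 2: The upper bound for $\alpha\le1$.** With $\nu$ from case (a), put $H=n^{1/\nu}$ and $j=H^{2\alpha/(2\alpha-1)}$. Take $\pi$ from Lemma 3.3, let $T$ be its range, and take $\mu$ from Lemma 3.2.

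Since $\dim V\le n/4$, Theorem A.1 gives a design with $\|g\|_\mu\le C\|g\|_n$ on $V$. Apply Lemma 4.1 to the evaluations at the points of $T$, and let $\hat f(x)$ be the estimate at $\pi x$. Then

$$
\mathsf E\|\hat f-f\|_\infty\le C\Big(\sqrt{jH/n}+j^{1/2-\alpha}+H^{-\alpha}+n^{-1/2}\Big).
$$

The first three terms all equal $H^{-\alpha}=n^{-\gamma(\alpha)}$, and the last is smaller.

**Step 3: Scales for $\alpha>1$.** Put

$$
H_0=n^{1/(4\alpha+1)},\qquad H_*=n^{1/(2\alpha+2)},\qquad H_i=2^iH_0.
$$

Let $I\ge0$ be the largest integer with $H_I\le H_*$. For $0\le i\le I$, define $j_i=(n/H_i^3)^{1/(2\alpha-1)}$ and

$$
\eta_i=\sqrt{\frac{j_iH_i}{n}}=\frac{j_i^{1-\alpha}}{H_i}=n^{\frac{1-\alpha}{2\alpha-1}}H_i^{\frac{\alpha-2}{2\alpha-1}}. \tag{7}
$$

We have $j_i/H_i=(H_*/H_i)^{(2\alpha+2)/(2\alpha-1)}$ and $H_*<2H_I$. It follows that

$$
H_i\le j_i,\qquad\ln(ej_i/H_i)\le C(1+I-i). \tag{8}
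$$

At the two ends of the scale,

$$
j_0=H_0^2,\qquad\eta_0=j_0^{1/2-\alpha}=n^{-\frac{2\alpha-1}{4\alpha+1}},\qquad\eta_I\asymp H_I^{-\alpha}\asymp n^{-\frac\alpha{2\alpha+2}}. \tag{9}
$$

**Step 4: The design.** Take $\pi_I$ from Lemma 3.3 with $H=H_I$, and let $T$ be its range. For $0\le i<I$, take $\pi_i:T\to T$ and $\mu_i$ from Theorem 3.4 with parameters $H_i$ and $j_i$. Take $\mu_*$ from Lemma 3.2 with $j=j_0$.

Since $\sum_{t\ge1}t^{-2}<2$, there is a probability measure $\mu$ on $T$ with

$$
\mu\ge\frac12\mu_*+\sum_{i<I}\frac{\mu_i}{4(I-i)^2}.
$$

Theorem A.1 gives a design with $\|g\|_\mu\le C\|g\|_n$ on $V$. For $g\in V$ we therefore have

$$
\|g\|_{\mu_*}\le C\|g\|_n,\qquad\|g\|_{\mu_i}\le C(I-i)\|g\|_n. \tag{10}
$$

**Step 5: The estimator.** For $x\in\mathbb X$, put $x^I=\pi_Ix$ and $x^i=\pi_ix^{i+1}$ for $i=I-1,\dots,0$. Each $x^i$ takes at most $e^{CH_i}$ values. For $g\in K$,

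$$
g(x)=g(x^0)+\sum_{i=0}^{I-1}\big(g(x^{i+1})-g(x^i)\big)+\big(g(x)-g(x^I)\big).
$$

We treat the three parts separately, with $g=g_f$.

- The first term ranges over at most $e^{CH_0}$ functionals. By Lemma 3.2, (9) and (10), Lemma 4.1 applies with $\Gamma=C\sqrt{j_0}$ and $b=C\eta_0$. By (7), the expected maximal error is at most $C\eta_0$.
- The $i$-th increment is determined by $x^{i+1}$. As $H_{i+1}=2H_i$, it ranges over at most $e^{CH_i}$ functionals. By Theorem 3.4, (7), (8) and (10), Lemma 4.1 applies with $\Gamma=C(I-i)\sqrt{j_i}$ and $b=C(1+I-i)\eta_i$. The expected maximal error is at most $C(1+I-i)\eta_i$.
- The last term is at most $CH_I^{-\alpha}\le C\eta_I$ in absolute value. We estimate it by zero.

Let $\hat f(x)$ be the sum of these estimates. It is linear in $y$. Using (1) and $n^{-1/2}\le\eta_0$, we obtain

$$
\sup_{f\in\mathcal F}\mathsf E\|\hat f-f\|_\infty\le C\sum_{i=0}^I(1+I-i)\,\eta_i.
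$$

**Step 6: Summation.** By (7), $\eta_{i+1}/\eta_i=2^{(\alpha-2)/(2\alpha-1)}$. The sum is therefore at most

$$
C(1+I)\eta_0\quad(\alpha<2),\qquad C(1+I)^2\eta_0\quad(\alpha=2),\qquad C\eta_I\quad(\alpha>2).
$$

Since $1+I\le C\ln n$, the claim follows from (9). ∎

### B.9 Proof of Theorem 1.5: Worst-case rate of regression operators

Put $N=\lceil n^{1/(2\alpha+1)}\rceil$. Both $N^{1/2-\alpha}$ and $N/\sqrt n$ are of order $n^{-\gamma_0}$.

**Step 1: The upper bound.** We have $\dim\Phi_N\le N-1\le\sqrt n\le n/2$. By Theorem A.1 there is a design with $\|\varphi\|_\infty\le C\sqrt N\|\varphi\|_n$ on $\Phi_N$.

Ordinary least squares is the orthogonal projection for $\|\cdot\|_n$. If $\varphi$ is a best approximation of $f$ from $\Phi_N$, then

$$
\|\mathsf L_X(y)-f\|_\infty\le\|f-\varphi\|_\infty+C\sqrt N\big(\|f-\varphi\|_n+\|\mathsf L_X(\xi)\|_n\big).
$$

Since $\mathsf E\|\mathsf L_X(\xi)\|_n^2\le N/n$, the risk is at most $C(N^{1/2-\alpha}+N/\sqrt n)$.

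**Step 2: The example.** Take case (d) of Lemma 2.3, restrict to $z=1$, and multiply by $2^{-\alpha}$. This gives the class $\mathcal F=\{\pm\varepsilon\mathbf 1_{\{a\}}:a\in[N]\}$ on $[N]$, with $\varepsilon=2^{-\alpha}c_\alpha N^{1/2-\alpha}$. It has model spaces $\Phi'_k\subseteq\mathbb R^N$ of dimension $d_k<k$ and error at most $(2k)^{-\alpha}$.

Let $\mathbb X$ be the disjoint union of $[N]$ and the cube $\{\pm1\}^N$, and extend functions on either part by zero. For $k=\lceil m/2\rceil$, define

$$
\Phi_m=\Phi'_k\oplus\operatorname{span}\{z_1,\dots,z_{d_k}\},
$$

where $z_i$ are the coordinate functions on the cube. Then $\dim\Phi_m=2d_k<m$, and the approximation error is at most $m^{-\alpha}$.

**Step 3: The lower bound.** Let $\mathsf L_X$ be a regression operator onto $\Phi_m$, and put $Pf=\mathsf L_X(f(x_1),\dots,f(x_n))$.

*Case 1: $d_k\le N/2$.* The map $u\mapsto(Pu)|_{[N]}$ on $\mathbb R^N$ is a projection onto $\Phi'_k$, so its trace is $d_k$. Hence $(P\mathbf 1_{\{a\}})(a)\le\frac12$ for some $a$. For $f=\varepsilon\mathbf 1_{\{a\}}$, the bias at $a$ is at least $\varepsilon/2$ in absolute value. By Jensen's inequality, the risk is at least $\varepsilon/2$.

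*Case 2: $d_k>N/2$.* Write the coefficient of $z_i$ in $\mathsf L_X(y)$ as $h_i^{\mathsf T}y$. The operator reproduces $z_i$, whose vector of design values has Euclidean norm at most $\sqrt n$. Hence $|h_i|\ge n^{-1/2}$.

So $h_i^{\mathsf T}y$ is Gaussian with variance at least $1/n$, which implies $\mathsf E|h_i^{\mathsf T}y|\ge1/(2\sqrt n)$. Every $f\in\mathcal F$ vanishes on the cube. Maximizing over the cube gives

$$
\mathsf E\|\mathsf L_X(y)-f\|_\infty\ge\sum_{i\le d_k}\mathsf E|h_i^{\mathsf T}y|\ge\frac{N}{4\sqrt n}.
$$

In both cases the risk is at least $cn^{-\gamma_0}$. ∎
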